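# Information capacity of a layer of perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information stored by $K$ perceptrons which receive the same $\alpha N$ patterns in dimension $N$, and whose outputs are read by a fixed decoder. For $\alpha\ge2$, Cover's count bounds it by $\alpha S(1/\alpha)$ bits per synapse, where $S$ is the binary entropy. This is the expression proposed by Brunel, Nadal and Toulouse for one perceptron in the error regime. We prove that it is the exact capacity of the layer at every $\alpha\ge 2$, for a suitable decoder and labels of length proportional to $K$, in the limit $N\to\infty$ followed by $K\to\infty$. It is approached without any error, for every set of patterns in general position and every choice of labels. For Gaussian patterns and random labels, any smaller value is reached by a learning algorithm which takes $O(N^3)$ operations at fixed $K$.

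## 1. Introduction

A perceptron which learns random associations without error stores two bits per synapse. Brunel, Nadal and Toulouse [1] asked how much more a synapse can carry when the number of patterns is pushed beyond this critical point. This paper determines the answer for a layer of perceptrons whose outputs are read together.

A perceptron with couplings $J\in\mathbb R^N$ gives the output $\operatorname{sgn}(J\cdot\xi)$ on the pattern $\xi$. We consider $p=\lfloor\alpha N\rfloor$ patterns, with $\alpha\ge2$. They are in *general position* if any $N$ of them are linearly independent. By Cover's theorem [2], the number of dichotomies that a perceptron can realize is at most

$$2\sum_{k<N}\binom{p-1}{k}\le 2^{pS(N/p)},\qquad S(x)=-x\log_2x-(1-x)\log_2(1-x),\tag{1}$$

and it equals the left-hand side in general position. From this count it was proposed in [1] that the information per synapse $i$ and the minimal fraction of errors $\epsilon$ satisfy

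$$i=\alpha S(1/\alpha),\tag{2}$$

$$S(1/\alpha)+S(\epsilon)=1,\tag{3}$$

whatever the geometry of the patterns. Expression (2) equals $2$ at $\alpha=2$ and grows like $\log_2\alpha$.

Counting gives only an upper bound, and one perceptron does not attain it at large $\alpha$. Indeed, for random unbiased outputs the chaining bound [3] gives $1-2\epsilon\le C/\sqrt\alpha$, so that the information $\alpha(1-S(\epsilon))$ remains bounded. The dichotomies counted in (1) exist, but they lie too close to one another. We shall see that all of their entropy can nevertheless be used when several perceptrons share a decoder. Both (2) and (3) then become exact.

Networks with a fixed decoder have mostly been studied with one output bit. Mitchison and Durbin [4] derived the counting bound for them. Replica calculations indicate that the parity machine reaches it to leading order when the number of hidden units diverges [5]; see [6] for a constructive algorithm. For arbitrary patterns in general position, rigorous results give about one bit per synapse [7], and no more than two [8]. An extra logarithmic factor is known, up to constants, for specially chosen inputs [9] and for the total number of functions computed by a network [10]. The memorization theorems for deep threshold networks [11, 12] lose logarithmic factors. Expression (2) also appears in a dual, unsupervised problem [13]. To our knowledge it has not previously been obtained as a storage capacity at any $\alpha>2$, even without a restriction on the learning time.

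The results are stated in the next section. Section 3 treats arbitrary patterns by a geometrical argument. Section 4 gives the learning algorithm, whose supporting calculations are in the appendices. The last section discusses what remains open.

## 2. Information content of a layer

### 2.1. Definitions

A layer consists of $K$ perceptrons with couplings $J_1,\dots,J_K\in\mathbb R^N$. A *decoder* is a map $D:\{\pm1\}^K\to\{0,1\}^R$. It is chosen once and for all, and depends neither on the patterns, nor on the labels, nor on $N$. The layer *stores* the labels $y^\mu\in\{0,1\}^R$ if all the fields $J_k\cdot\xi^\mu$ are non-zero and

$$D\big(\operatorname{sgn}(J_1\cdot\xi^\mu),\dots,\operatorname{sgn}(J_K\cdot\xi^\mu)\big)=y^\mu,\qquad \mu=1,\dots,p.$$

There are $pR$ label bits and $KN$ synapses, so the information per synapse is $\alpha R/K$ for large $N$.

By (1), the fraction of the labellings that can be stored is at most $2^{p(KS(N/p)-R)}$. Hence, *if $\alpha R/K>\alpha S(1/\alpha)$, this fraction is exponentially small in $N$, for every decoder and every set of patterns.*

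### 2.2. Results

**Theorem 1.** *Let $\alpha\ge2$. There is a constant $C=C(\alpha)$ such that for every large $K$ there is a decoder with*

$$\frac{\alpha R}{K}\ge\alpha S(1/\alpha)-C\,\frac{\ln K}{K^{1/3}}\tag{4}$$

*and the following property. For all $N\ge N_0(\alpha,K)$, every labelling of every set of $\lfloor\alpha N\rfloor$ patterns in general position can be stored.*

*The same holds for binary patterns with independent $\pm1$ components of a common mean $m_{\rm i}\in(-1,1)$: with probability tending to one as $N\to\infty$, every labelling can be stored. The constants and the decoder then depend also on $m_{\rm i}$.*

Long labels are necessary for such a statement. On the patterns $\xi^\mu=(1,\mu,\dots,\mu^{N-1})$, the output of a perceptron changes at most $N-1$ times as $\mu$ increases. Alternating labels therefore require $\alpha\le K$, that is, at most $R$ bits per synapse.

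Theorem 1 gives no efficient way of finding the couplings. For Gaussian patterns there is one.

**Theorem 2.** *Let $\alpha\ge2$ and $0<i<\alpha S(1/\alpha)$. For every large $K$ there are a decoder with $\alpha R/K\ge i$ and a randomized algorithm with the following property. Given $\lfloor\alpha N\rfloor$ independent standard Gaussian patterns with independent uniform labels, the algorithm stores all the labels in $O(N^3)$ operations, with probability tending to one as $N\to\infty$.*

An operation is a step of real arithmetic, the drawing of a random number, or the evaluation of one of finitely many explicit functions which do not depend on $N$. The constant in $O(N^3)$ depends on $\alpha$, $i$ and $K$.

### 2.3. The error regime

Suppose now that the labels have $M=\lfloor\nu K\rfloor$ bits, and that a fraction $\epsilon\in(0,1/2)$ of wrong bits is tolerated.

**Corollary.** *In the setting of theorem 1, let $K$ be large. If $\nu(1-S(\epsilon))<S(1/\alpha)$, there is a decoder with which every labelling can be reproduced with at most $\epsilon M$ wrong bits in each label. If $\nu(1-S(\epsilon))>S(1/\alpha)$, then for any decoder only an exponentially small fraction of the labellings can be reproduced with an overall error fraction at most $\epsilon$.*

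*Proof.* A random choice shows that $\{0,1\}^M$ can be covered by $2^{M(1-S(\epsilon))+O(\ln M)}$ Hamming balls of radius $\epsilon M$. By theorem 1 we can store the index of a ball containing each label, and let the decoder return its centre. Conversely, the layer produces at most $2^{pKS(N/p)}$ labellings, and each is within the tolerance of at most $2^{pMS(\epsilon)}$ labellings. ∎

With one target bit per neuron, $\nu=1$, the threshold is exactly equation (3).

## 3. Arbitrary patterns: geometrical argument

The decoder will hash the outputs of the neurons. This idea comes from deterministic broadcast channels [14], where the block length tends to infinity for a fixed number of receivers. In our problem the block length $K$ is fixed, the number $p$ of receivers diverges, and none of them may be in error. We first need a property of the dichotomies which is finer than their number.

### 3.1. Indexing the dichotomies

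Call a set $B\subset\{1,\dots,p\}$ *free* if its patterns are linearly independent and their span contains no other pattern. In general position, every set of at most $N-1$ patterns is free. The next lemma is a form of the representation maps used in sample compression [15, 16]. We give a direct proof.

**Lemma 1.** *One can associate to each free set $B$ a vector $X(B)\in\{\pm1\}^p$ so that*

*(a) every sign vector which agrees with $X(B)$ outside $B$ is realized by a perceptron;*

*(b) if $B\ne B'$, then $X(B)$ and $X(B')$ differ at some point of the symmetric difference $B\triangle B'$.*

*Proof.* Fix $v\in\mathbb R^N$. For each free $B$ write

$$v=J_B+\sum_{\mu\in B}c_\mu(B)\,\xi^\mu,$$

with $J_B$ orthogonal to the patterns of $B$. The numbers $J_B\cdot\xi^\mu$ for $\mu\notin B$, and $c_\mu(B)$ for $\mu\in B$, are non-zero linear functions of $v$. Choose $v$ so that none of them vanishes. Set $X_\mu(B)=\operatorname{sgn}(J_B\cdot\xi^\mu)$ for $\mu\notin B$, and $X_\mu(B)=-\operatorname{sgn}c_\mu(B)$ for $\mu\in B$.

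The patterns of $B$ are independent, so a small perturbation of $J_B$ gives them arbitrary signs and leaves the other signs unchanged. This proves (a). Subtracting the two decompositions of $v$ gives

$$|J_B-J_{B'}|^2=\sum_{\mu\in B'\setminus B}c_\mu(B')\,J_B\cdot\xi^\mu+\sum_{\mu\in B\setminus B'}c_\mu(B)\,J_{B'}\cdot\xi^\mu .$$

If $X(B)$ and $X(B')$ agreed on $B\triangle B'$, every term on the right would be negative. This proves (b). ∎

### 3.2. A block of neurons

Let $n$ be a large integer, and put

$$w=\lfloor n/\alpha\rfloor-1,\qquad Q=\binom nw,\qquad m=\lfloor\log_2Q-8\log_2n\rfloor=nS(1/\alpha)-O(\ln n).$$

Let $P$ be a set of *protected* patterns. An *array* $b$ assigns a subset $b_\mu\subset\{1,\dots,n\}$ of size $w$ to each $\mu\notin P$. It defines the sets

$$B_k(b)=P\cup\{\mu\notin P:k\in b_\mu\},\qquad k=1,\dots,n.$$

The array is *admissible* if all these sets are free. We use only two properties of the patterns.

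(F1) Every set of at most $cN$ patterns is free, where $c>0$ does not depend on $n$ or $N$.

(F2) Whenever $|P|\le p/n^2$, at least half of the arrays are admissible.

Both hold in general position for large $N$. For (F1) take $c=1/2$. For (F2), the size of $B_k$ in a uniform array has mean at most $p(n^{-2}+w/n)\le(1-\frac3{2n})N$ and variance at most $p$. Hence, uniformly in $P$, a fraction $1-o(1)$ of the arrays satisfy

$$|B_k(b)|\le(1-1/n)N\quad\text{for all }k,\tag{5}$$

and these arrays are admissible.

Identify $\{\pm1\}^n$ with the field of $2^n$ elements, and let $[x]_m$ denote the first $m$ bits of $x$. A *key* is a pair $(u,e)$, where $u$ is a non-zero element of the field and $e\in\{0,1\}^m$. It defines the surjective map $x\mapsto[ux]_m\oplus e$. For $x\ne x'$ and uniform $u$,

$$\Pr\big([ux]_m=[ux']_m\big)\le2^{-m}.\tag{6}$$

Give each pattern a key $(u_\mu,e_\mu)$ and a target in $\{0,1\}^m$. A block of $n$ perceptrons *fails* on $\mu$ if its outputs $x_\mu$ are such that $[u_\mu x_\mu]_m\oplus e_\mu$ differs from the target.

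**Lemma 2.** *Assume (F2), and let $N$ be large. Fix arbitrary targets and a set $P$ with $|P|\le p/n^2$. Draw the keys independently and uniformly. Then the couplings of a block can be chosen, as a function of the keys, so that it never fails on $P$ and its expected number of failures is at most $p/n^4$.*

*Proof.* Let $p'=p-|P|$. For an admissible array $b$ and $\mu\notin P$, put $x_\mu(b)=(X_\mu(B_k(b)))_{k\le n}$. By lemma 1(a), a block can produce these outputs together with arbitrary outputs on $P$. We choose the latter so that there is no failure on $P$.

Let $I$ be a set of unprotected patterns. If two different admissible arrays agree outside $I$, then for some $k$ their sets $B_k$ have a non-empty symmetric difference contained in $I$. By lemma 1(b), their outputs differ on $I$. Thus at most $Q^{p'-|I|}$ admissible arrays have prescribed outputs on $I$. If $b$ and $b'$ are independent uniform admissible arrays, (F2) gives

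$$\Pr\big(x_\mu(b)=x_\mu(b')\text{ for all }\mu\in I\big)\le2Q^{-|I|}.\tag{7}$$

Let $Y_u\subset(\{0,1\}^m)^{p'}$ be the set of vectors $([u_\mu x_\mu(b)]_m)_{\mu\notin P}$ with $b$ admissible, and let $\rho_u=2^{-mp'}|Y_u|$ be its density. For given $u$, the arrays $b$ and $b'$ yield the same vector with probability at least $1/|Y_u|$. Summing over the set $I$ on which their outputs coincide, and using (6) and (7), we get

$$\mathbb E\,\rho_u^{-1}\le2^{mp'}\sum_I2Q^{-|I|}2^{-m(p'-|I|)}=2(1+2^m/Q)^{p'}\le2\exp(p/n^8).$$

Let $d$ be the least number of failures over all admissible arrays. For given $u$, it is the Hamming distance to $Y_u$ from the vector of targets shifted by the $e_\mu$. This vector has independent uniform components, and changing one of them changes $d$ by at most one. The bounded differences inequality [17] therefore gives

$$\rho_u=\Pr(d=0\mid u)\le\exp\big(-2\,\mathbb E[d\mid u]^2/p\big).$$

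By Jensen's inequality, $(\mathbb E d)^2\le\frac p2(\ln2+p/n^8)\le p^2/n^8$ for large $N$. ∎

### 3.3. Storage without errors

The decoder has to know the keys, so they must be stored too. For this we use Baum's pairs [7]. By lemma 1(a), for any free set there are two perceptrons whose outputs differ exactly on that set. By (F1), for large $N$ any set of patterns is a union of $\lceil\alpha/c\rceil+1$ free sets. Hence one arbitrary bit per pattern can be stored with $A=2\lceil\alpha/c\rceil+2$ neurons: the bit is $1$ if the two outputs of some pair differ.

Take $R=(n-1)nm$. Cut each label into $n-1$ words of $nm$ bits, and append their sum modulo 2 as an $n$th word. We store the words in $n$ successive rounds. Each round uses $n$ new blocks, which share the same keys.

In a given round, protect all the patterns on which some block of an earlier round has failed. As long as $|P|\le p/n^2$, lemma 2 shows that the expected total number of failures in the round is at most $p/n^3$. Choose keys which achieve this bound. There are $n$ rounds, so by induction the condition on $P$ always holds. Using pairs, store for each pattern its key in this round, and one bit which records whether some block of the round has failed on it.

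A pattern is protected after its first failure, so it fails in at most one round. The decoder reads the keys and the failure bits, and computes the $n$ words. If one of them is marked, it replaces it by the sum of the others. Every label is recovered exactly, and the decoder depends only on $\alpha$, $c$ and $n$.

The number of neurons is at most $n^3+n(2n+1)A$. Take the largest $n$ for which this does not exceed $K$, and ignore the remaining neurons. Then $n^3=K-O(K^{2/3})$ and $R=KS(1/\alpha)-O(K^{2/3}\ln K)$. This is (4).

### 3.4. Binary patterns

It remains to check (F1) and (F2) for random binary patterns. Put $\vartheta=(1+|m_{\rm i}|)/2<1$. In a subspace of dimension $d$, some $d$ coordinates determine the others. A pattern therefore lies in a given such subspace with probability at most $\vartheta^{N-d}$, as in [18]. It follows that a given set $B$ fails to be free with probability at most $p\,\vartheta^{N-|B|}$.

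A union bound gives (F1) with probability tending to one, if $c$ is so small that $\alpha S(c/\alpha)<(1-c)\log_2(1/\vartheta)$.

For given $P$, the expected fraction of arrays which satisfy (5) without being admissible is at most $np\,\vartheta^{N/n}$. There are at most $2^{pS(1/n^2)}$ sets $P$, and $\alpha S(1/n^2)<n^{-1}\log_2(1/\vartheta)$ for large $n$. By Markov's inequality, with probability tending to one this fraction is below $1/4$ for all $P$. This gives (F2) and completes the proof of theorem 1. ∎

## 4. Gaussian patterns: learning in polynomial time

The couplings will be built by small orthogonal steps, as in the incremental algorithms for spin glasses [19] and perceptrons [20, 21]. At a prescribed step, the output of a neuron on a pattern is decided by tossing a biased coin. The labels supply the coins, as in coding with side information [22]. Decisions taken too early cannot be enforced, and decisions taken too late carry little entropy. The main point is that there is a schedule which loses nothing.

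### 4.1. The schedule of decisions

Fix $\alpha'>\alpha$, and put $\lambda=1/(\alpha'-1)<1$ and $T=1-\lambda^2$. Throughout, $z$ is a standard Gaussian variable. For $\sigma=\pm$ and $0\le t\le T$ define

$$Z_T^\sigma(h)=\begin{cases}1&\sigma h\ge0\\ \exp(-h^2/2\lambda^2)&\sigma h<0,\end{cases}\qquad Z_t^\sigma(h)=\mathbb E\,Z^\sigma_T\big(h+\sqrt{T-t}\,z\big),$$

and let $Z_t^0=Z_t^++Z_t^-$. The terminal weight is a limiting case of the function $\phi$ in appendix C of [1]. Write $\langle f\rangle_t=\mathbb Ef(\sqrt t\,z)/(1+\lambda)$ and $\partial=\partial/\partial h$, and set

$$V_0(t)=\Big\langle\frac{(\partial Z_t^0)^2}{Z_t^0}\Big\rangle_t,\qquad V_1(t)=\sum_{\sigma=\pm}\Big\langle\frac{(\partial Z_t^\sigma)^2}{Z_t^\sigma}\Big\rangle_t,\qquad \mathcal H(t)=-\sum_{\sigma=\pm}\Big\langle Z_t^\sigma\log_2\frac{Z_t^\sigma}{Z_t^0}\Big\rangle_t .$$

The function $\mathcal H$ is positive and continuous. It will be the entropy of a decision taken at time $t$, and $s(t)$ below will be the fraction of decisions taken by that time.

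**Lemma 3.** *The equation*

$$s(t)V_1(t)+(1-s(t))V_0(t)=\frac{t}{\alpha'(1-t)}\tag{8}$$

*defines a continuous, strictly increasing function on $[0,T]$, with $s(0)=0$ and $s(T)=1$. Moreover*

$$\int_0^T\mathcal H(t)\,\mathrm ds(t)=S(1/\alpha').\tag{9}$$

The calculation is given in appendix A.

### 4.2. One neuron and one pattern

We use a discrete version of Föllmer's process [23]. Let $\Delta=T/L$ and $t_j=j\Delta$, and fix a *decision step* $\ell\in\{1,\dots,L\}$. Start from $h_0=0$ and $\sigma_0=0$. Given $(h_{j-1},\sigma_{j-1})=(h,\sigma)$, draw $h_j$ from the probability density

$$h'\mapsto\frac{Z^\sigma_{t_j}(h')}{Z^\sigma_{t_{j-1}}(h)}\,\frac{\exp(-(h'-h)^2/2\Delta)}{\sqrt{2\pi\Delta}} .\tag{10}$$

We do this by taking for $h_j$ an increasing function of a new standard Gaussian variable $g_j$. If $j=\ell$, draw $\sigma_j=\pm$ with probabilities $Z_{t_j}^\pm(h_j)/Z_{t_j}^0(h_j)$. Otherwise keep $\sigma_j=\sigma_{j-1}$.

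We have $Z^0_0(0)=1+\lambda$. By induction, $(h_j,\sigma_j)$ has density $Z^\sigma_{t_j}(h)/(1+\lambda)$ with respect to the law $\mathcal N(0,t_j)$, where $\sigma=0$ for $j<\ell$ and $\sigma=\pm$ for $j\ge\ell$. In particular the entropy of $\sigma_\ell$ given $h_\ell$ is $\mathcal H(t_\ell)$.

Put $v_j=\partial\ln Z^{\sigma_j}_{t_j}(h_j)$. Differentiation commutes with Gaussian averaging, and $\partial Z^0=\partial Z^++\partial Z^-$. Hence $v_j$ is a martingale, with $v_0=0$. Its second moment is $V_0(t_j)$ for $j<\ell$ and $V_1(t_j)$ for $j\ge\ell$.

The field that we want the neuron to have on the pattern is

$$U=h_L+\lambda^2v_L=\begin{cases}h_L&\sigma_Lh_L\ge0\\0&\sigma_Lh_L<0.\end{cases}\tag{11}$$

Thus $\sigma_LU\ge0$. The variable $U$ vanishes with probability $\lambda/(1+\lambda)=1/\alpha'$, and otherwise has the law $\mathcal N(0,T)$. Its law depends neither on $L$ nor on $\ell$.

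Next we express $U$ in terms of the $g_j$. Integration by parts shows that (10) has mean $h+\Delta v_{j-1}$. Hence

$$r_j=h_j-h_{j-1}-\Delta v_{j-1}-\sqrt\Delta\,g_j$$

are martingale differences. The inequalities of Talagrand and Gross [24] together state that a law with density $f$ with respect to a Gaussian of variance $\Delta$ is at squared Wasserstein distance at most $\Delta^2\,\mathbb E(\partial\ln f)^2$ from that Gaussian, the mean being taken under the former law. In one dimension this distance is attained by the increasing coupling.

Apply this to (10) and $\mathcal N(h+\Delta v_{j-1},\Delta)$. Then $\partial\ln f=\partial\ln Z^\sigma_{t_j}-v_{j-1}$, which is the conditional mean of $v_j-v_{j-1}$ given $h_j$ and the past. Thus $\mathbb Er_j^2\le\Delta^2\,\mathbb E(v_j-v_{j-1})^2$, and

$$\mathbb E\Big(\sum_jr_j\Big)^2\le\Delta^2V_1(T).\tag{12}$$

Define the *drifts* by $d_1=0$ and $d_{j+1}=(1-t_j)(v_j-v_{j-1})/\sqrt\Delta$. Note that $d_j$ is known before $g_j$ is drawn. Since $\Delta(L-j)+\lambda^2=1-t_j$, summation gives

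$$U=\hat U+\sqrt\Delta\,d_{L+1}+\sum_jr_j,\qquad \hat U=\sqrt\Delta\sum_{j=1}^L(g_j+d_j).\tag{13}$$

Finally let $\ell$ be random, drawn before the start. If $\Pr(\ell\le j)=s(t_j)$ for all $j$, then (8) gives

$$\mathbb E\,d_{j+1}^2=\frac{1-t_j}{\alpha'(1-t_{j-1})}<\frac1\alpha .$$

The inequality is strict. So for fixed $L$, and for any law of $\ell$ close enough to this one, (12) and (13) give

$$\mathbb E\,d_j^2\le1/\alpha\quad(j\le L+1),\qquad \alpha\,\mathbb E(U-\hat U)^2\le2\Delta+2\alpha\Delta^2V_1(T).\tag{14}$$

### 4.3. From fields to couplings

Let $\Xi$ be a $p\times N$ standard Gaussian matrix with rows $\xi^\mu$, where $p/N\to\alpha$. The first lemma produces couplings whose fields have the form $\hat U$. It is an elementary variant of the incremental iteration of [21], and is proved in appendix B.

**Lemma 4.** *Let $\zeta$ be a random variable, and let $g_1,\dots,g_M$ be independent standard Gaussian variables, independent of $\zeta$. Let $d_i=d_i(\zeta,g_1,\dots,g_{i-1})$ satisfy $\mathbb E\,d_i^2\le1/\alpha$, and $\mathbb E\,d_id_j=0$ for $i\neq j$.*

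*Given $\Xi$ and independent copies $\zeta^1,\dots,\zeta^p$ of $\zeta$, independent of $\Xi$, one can compute in $O(N^2)$ operations orthonormal vectors $w_1,\dots,w_M\in\mathbb R^N$ and numbers $g_i^\mu$ such that the rows $(\zeta^\mu,g_1^\mu,\dots,g_M^\mu)$ are independent copies of $(\zeta,g_1,\dots,g_M)$, and for each $i$*

$$\frac1N\sum_\mu\big(w_i\cdot\xi^\mu-g_i^\mu-d_i^\mu\big)^2\to0\quad\text{in probability.}$$

Here $d_i^\mu$ is $d_i$ evaluated on row $\mu$. The second lemma turns approximate fields into an exact solution with finite stability. It is proved in appendix C.

**Lemma 5.** *For all $\eta\in(0,1/2)$ and $\gamma>0$ there are $\delta,\kappa>0$ such that the following holds with probability tending to one, simultaneously for all $J\in\mathbb R^N$, $U\in\mathbb R^p$ and $x\in\{\pm1\}^p$. If*

$$|J|\le1,\qquad|\Xi J-U|\le\delta\sqrt N,\qquad x_\mu U_\mu\ge0\ \text{for all }\mu,\qquad\#\{\mu:|U_\mu|<\gamma\}\le(1-2\eta)N,$$

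*then some unit vector $J^*$ satisfies $x_\mu J^*\cdot\xi^\mu\ge\kappa$ for all $\mu$.*

### 4.4. Proof of theorem 2

*Parameters.* Choose $\alpha'>\alpha$ with $\alpha S(1/\alpha')>i$. By the law of $U$ in (11), there are $\eta,\gamma>0$ with

$$\alpha\Pr(|U|<\gamma)<1-3\eta,\qquad(1-\eta)\,\alpha S(1/\alpha')>i.$$

Take $\delta$ from lemma 5. By (9), we can fix $L$ so large that

$$(1-\eta)\,\alpha\sum_{j=1}^L\big(s(t_j)-s(t_{j-1})\big)\mathcal H(t_j)>i,\qquad2\Delta+2\alpha\Delta^2V_1(T)<\delta^2/9.\tag{15}$$

The number $K$ is taken large after all these choices.

*The decision steps.* Let $K_0=\lceil2\log_2K\rceil$ neurons return the signs of the first $K_0$ components of the pattern. We read these signs as an integer $\omega$, the *address*. The other $n=K-K_0$ neurons use only the remaining components, which form the matrix $\Xi$. We continue to write $N$ for their number, which does not affect the limit of $p/N$.

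On a pattern with address $\omega$, neuron $k$ has the *rank* $k+\omega$, taken modulo $n$ in $\{1,\dots,n\}$. Its decision step is the least $j$ such that $ns(t_j)$ is at least its rank. The number of neurons deciding at step $j$ does not depend on $\omega$, and equals

$$n_j=n\big(s(t_j)-s(t_{j-1})\big)+O(1).$$

For each neuron, $\Pr(\ell\le j)=s(t_j)+O(1/K)$. Hence (14) holds for large $K$.

*The decoder.* Given $\omega$, run $n$ independent copies of the chain of section 4.2. List by rank the $n_j$ signs decided at step $j$, and call this word $x^{(j)}$. Put $m_j=\lfloor(1-\eta)n_j\mathcal H(t_j)\rfloor$. By the law of large numbers there is $c'>0$ such that the conditional probability of $x^{(j)}$, given the fields at that step, is at most $2^{-m_j-c'K}$, outside an event whose probability vanishes as $K\to\infty$.

We use the leftover hash lemma [25] in the following form. If a measure of mass at most one has no atom larger than $2^{-m-k}$, then its image under a random map satisfying (6) is on average within $\ell^1$ distance $2^{-k/2}$ of the uniform measure with the same mass. Apply it to the conditional law of $x^{(j)}$, with the larger atoms removed, and average over the fields. We obtain a fixed surjective map $f_j(x)=[u_jx]_{m_j}$ such that the conditional law of $f_j(x^{(j)})$ is uniform, up to a total variation distance whose mean vanishes as $K\to\infty$.

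The decoder reads $\omega$, forms the words $x^{(j)}$ from the outputs of the neurons, and returns $(f_1(x^{(1)}),\dots,f_L(x^{(L)}))$. Thus $R=\sum_jm_j$, and (15) gives $\alpha R/K\ge i$ for large $K$.

*The labels as coins.* Cut the label into words $y_j$ of $m_j$ bits. The word $y_j$ is uniform, and is independent of everything that precedes the decisions of step $j$. By maximal coupling we can draw $x^{(j)}$, using $y_j$ and an auxiliary random number, so that two things hold. Its conditional law given the past is exactly the prescribed one, and $f_j(x^{(j)})=y_j$ except with probability equal to the above distance.

The chains thus keep their law, and they remain independent given $\omega$. Call the pattern *bad* if $f_j(x^{(j)})\ne y_j$ for some $j$. The probability of this event vanishes as $K\to\infty$, while the law of the field $U_k$ of each neuron is fixed. For large $K$ we therefore have

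$$\alpha\Pr(\text{bad})<\eta,\qquad\alpha\,\mathbb E\big[U_k^2\mathbf 1_{\rm bad}\big]<\delta^2/9\quad\text{for all }k.\tag{16}$$

*Learning.* Now fix $K$ and let $N\to\infty$. Let $\zeta$ consist of the address, the label and the auxiliary random numbers. Order the $nL$ drifts $d_{j,k}$, $j\le L$, first by step and then by neuron. Each is a function of $\zeta$ and of the preceding Gaussian variables. The drifts of one neuron are orthogonal because they are martingale differences. Those of different neurons are orthogonal because, given $\omega$, they are independent and centred. By (14), lemma 4 applies.

Put $J_k=\sqrt\Delta\sum_jw_{j,k}$. Then $|J_k|^2=T<1$ and $|\Xi J_k-\hat U_k|=o(\sqrt N)$ in probability.

On each bad pattern, replace the decided signs by a preimage of the label, and replace all the $U_k^\mu$ by zero. The resulting signs $x_k^\mu$ decode to the correct label on every pattern, and $x_k^\mu U_k^\mu\ge0$. The rows are independent, so the law of large numbers and (14)–(16) give

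$$|\Xi J_k-U_k|\le\delta\sqrt N,\qquad\#\{\mu:|U_k^\mu|<\gamma\}\le(1-2\eta)N$$

for all $k$, with probability tending to one. By lemma 5, each dichotomy $(x_k^\mu)_\mu$ can be realized with stability $\kappa$.

The ordinary perceptron rule then realizes it after at most $\max_\mu|\xi^\mu|^2/\kappa^2=O(N)$ updates [26]. Each update takes $O(N^2)$ operations. This proves theorem 2. ∎

## 5. Conclusion

Expression (2) is the exact information capacity of a wide layer of perceptrons with a suitable fixed decoder, and (3) gives the minimal fraction of errors with one target bit per neuron. As anticipated in [1], general position is the only assumption needed on the patterns. For Gaussian patterns and random labels, requiring polynomial learning time does not lower the capacity at any load $\alpha\ge2$.

The two proofs share a geometrical feature. Each neuron is placed with slightly fewer than $N$ patterns on or close to its hyperplane. These are the sets $B_k$ in section 3, and the patterns with $U=0$ in section 4.

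Several questions remain. We do not know whether the capacity can be reached in polynomial time for arbitrary patterns in general position. The correction in (4) is probably not optimal, and theorem 2 gives no explicit bound on $K$. Finally, our decoders are designed for the purpose, and it would be interesting to know how simple they can be made.

## Appendix A. Calculation of the schedule

### A.1. Monotonicity

Let $0<t<T$, and let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put

$$\tau=1-t,\qquad\rho=\sqrt{T-t},\qquad a=\lambda/\sqrt\tau,\qquad b=\rho/\sqrt\tau .$$

Then $a^2+b^2=1$. As $t$ increases, $a$ increases and $b$ decreases. For a field $h$ write $r=h/\sqrt\tau$ and $y=h/\rho$. We have $Z_t^-(h)=Z_t^+(-h)$, and Gaussian integration gives

$$Z_t^+=\Phi(y)+a\,\mathrm e^{-r^2/2}\Phi(-ay),\qquad Z_t^0=1+a\,\mathrm e^{-r^2/2}.\tag{17}$$

For any function $f$, completing the square gives

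$$\big\langle a\,\mathrm e^{-r^2/2}f(r)\big\rangle_t=\frac{\mathbb Ef(\sqrt t\,z)}{\alpha'},\qquad\big\langle\varphi(y)f(y)\big\rangle_t=\frac{\rho\;\mathbb Ef\big(z\sqrt{t/T}\big)}{(1+\lambda)\sqrt{2\pi T}} .\tag{18}$$

The first identity also holds at $t=T$, where it gives $V_1(T)=T/(\alpha'\lambda^2)$. So (8) holds at $T$ with $s=1$. It holds at $0$ with $s=0$, because $V_0(0)=0$. By Jensen's inequality, $V_1(t)\le V_1(T)<\infty$.

Let $P_j=\alpha'\tau V_j/t$ for $j=0,1$. From (17) and (18),

$$(1+a)(1-P_0)=\mathbb E\,\frac{(1+a)\,z^2}{1+a\,\mathrm e^{-tz^2/2}} .\tag{19}$$

This lies between $1$ and $2$. It increases with $a$ and with $t$, so it is an increasing function of $t$.

To compute $P_1$, define $G$ by

$$\frac1{G(y)}=\frac{\varphi(y)+y\Phi(y)}{\varphi(y)}=\int_0^\infty u\,\mathrm e^{yu-u^2/2}\,\mathrm du .$$

The function $G$ is positive and strictly decreasing. Differentiating (17), and using $\varphi(y)=\mathrm e^{-r^2/2}\varphi(ay)$, we find

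$$\tau\,\partial Z_t^+=\frac{\rho\,\varphi(y)}{G(-ay)},\qquad hZ_t^++\tau\,\partial Z_t^+=\frac{\rho\,\varphi(y)}{G(y)} .$$

The difference of these identities expresses $Z_t^+$ in terms of $G$. Dividing their product by $\tau Z_t^+$ then gives

$$\tau\frac{(\partial Z_t^+)^2}{Z_t^+}+h\,\partial Z_t^+=\frac{b^2\,y\,\varphi(y)}{G(-ay)-G(y)} .\tag{20}$$

By symmetry and (18), $2\langle h\,\partial Z_t^+\rangle_t=\langle h\,\partial Z_t^0\rangle_t=-t/\alpha'$. Twice the average of the left-hand side of (20) is therefore $\tau V_1-t/\alpha'$. We average the right-hand side with (18), and use $\rho=b\lambda/a$. The result is

$$(1+a)(P_1-1)=\frac{2b^3}{T\sqrt{2\pi t}}\;\frac{1+a}{a}\;\mathbb E\,\frac{|z|}{\big|G\big(-az\sqrt{t/T}\big)-G\big(z\sqrt{t/T}\big)\big|} .\tag{21}$$

As $t$ increases, the two arguments of $G$ move away from zero in opposite directions, so the denominator increases. The other two factors decrease strictly. Thus (21) is strictly decreasing, and it is continuous by dominated convergence. It tends to infinity as $t\to0$, and to zero as $t\to T$, where $b\to0$.

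Equation (8) reads

$$\frac1s-1=\frac{P_1-1}{1-P_0}.$$

By (19) and (21), $s$ increases strictly and continuously from $0$ to $1$.

### A.2. The total entropy

Put $E_0(t)=\langle Z_t^0\ln Z_t^0\rangle_t$ and $E_1(t)=\sum_\pm\langle Z_t^\pm\ln Z_t^\pm\rangle_t$, so that $\mathcal H\ln2=E_0-E_1$. Each $Z_t^\sigma$, evaluated along a Brownian motion, is a bounded positive martingale. Itô's formula gives $E_j'=V_j/2$. Integrating by parts and using (8), we obtain

$$\begin{aligned}\ln2\int_0^T\mathcal H\,\mathrm ds&=E_0(T)-E_1(T)+\frac12\int_0^Ts\,(V_1-V_0)\,\mathrm dt\\&=E_0(0)-E_1(T)+\frac1{2\alpha'}\int_0^T\frac{t\,\mathrm dt}{1-t}.\end{aligned}$$

Here $E_0(0)=\ln(1+\lambda)$, and $E_1(T)=-T/(2\alpha')$ by (18). The last integral equals $-T-2\ln\lambda$. Since $1/\alpha'=\lambda/(1+\lambda)$, the total is

$$\ln(1+\lambda)-\frac{\ln\lambda}{\alpha'}=S(1/\alpha')\ln2 .$$

This proves lemma 3. ∎

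## Appendix B. The iteration

We prove lemma 4. The matrix $\Xi$ is explored by successive products with vectors. We keep subspaces $\mathcal U\subset\mathbb R^p$ and $\mathcal W\subset\mathbb R^N$, initially zero, with $\Xi^{\mathsf T}\mathcal U\subset\mathcal W$. The information revealed consists of $\Xi^{\mathsf T}$ on $\mathcal U$ and $\Xi$ on $\mathcal W$. Each new direction depends only on the past. By rotation invariance, the block of $\Xi$ from $\mathcal W^\perp$ to $\mathcal U^\perp$ therefore remains standard Gaussian given the past.

At step $i$ the vector $\boldsymbol d_i=(d_i^\mu)_\mu$ is known. Define $\theta\in[0,\pi/2]$ by $\cos^2\theta=\alpha\,\mathbb Ed_i^2$, and proceed as follows.

1. Let $u$ be the normalized projection of $\boldsymbol d_i$ on $\mathcal U^\perp$. If this projection vanishes, take any unit vector of $\mathcal U^\perp$.
2. Reveal $\Xi^{\mathsf T}u$, and let $q$ be its projection on $\mathcal W^\perp$. Put $e=q/|q|$, and choose a unit vector $e'$ orthogonal to $\mathcal W$ and $e$.
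3. Put $w_i=e\cos\theta+e'\sin\theta$. Add $u$ to $\mathcal U$. Reveal $\Xi e$ and $\Xi e'$, and add $e,e'$ to $\mathcal W$.

If $\mathbb Ed_i^2=0$, omit $u$, $q$ and $e$, and take $w_i=e'$.

The vector $w_i$ is orthogonal to the old $\mathcal W$, so $\Xi w_i$ is orthogonal to the old $\mathcal U$. Hence

$$\Xi w_i=|q|\cos\theta\;u+\tilde{\boldsymbol g}_i,$$

where $\tilde{\boldsymbol g}_i$ is, given the past and $\Xi^{\mathsf T}u$, a standard Gaussian vector of the new $\mathcal U^\perp$. Define $\boldsymbol g_i=(g_i^\mu)_\mu$ by adding to it an independent standard Gaussian vector of $\mathcal U$. Then $\boldsymbol g_i$ is standard Gaussian in $\mathbb R^p$ and independent of the past. This proves the assertion about the rows. Since $\dim\mathcal U\le M$, the norm $|\boldsymbol g_i-\tilde{\boldsymbol g}_i|$ is bounded in probability.

By the law of large numbers, $\boldsymbol d_i\cdot\boldsymbol d_j/N\to0$ for $j\ne i$, and $|\boldsymbol d_i|^2/N\to\cos^2\theta$. With probability tending to one, the old $\mathcal U$ is thus spanned by the earlier $\boldsymbol d_j$ with $\mathbb Ed_j^2>0$, and

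$$\big|\boldsymbol d_i-\sqrt N\cos\theta\;u\big|=o(\sqrt N).$$

Finally $q$ is standard Gaussian in a subspace of codimension at most $2M$, so $|q|^2/N\to1$. It follows that $|\Xi w_i-\boldsymbol g_i-\boldsymbol d_i|=o(\sqrt N)$ in probability. Each step takes $O(N^2)$ operations. ∎

## Appendix C. Stability of the solution

We prove lemma 5. With probability tending to one, $\|\Xi\|\le C_0\sqrt N$, where $C_0$ depends only on $\alpha$. We first show that for some $\varepsilon>0$, again with probability tending to one,

$$|\Xi^{\mathsf T}c|\ge\varepsilon C_0\sqrt N\,|c|\quad\text{for all }c\in\mathbb R^p\text{ with at most }(1-\eta)N\text{ non-zero entries.}\tag{22}$$

The unit vectors of this kind have an $\varepsilon$-net with at most $2^p(3/\varepsilon)^{(1-\eta)N}$ elements. For each of them $\Xi^{\mathsf T}c$ is standard Gaussian in $\mathbb R^N$, and its norm is below $2\varepsilon C_0\sqrt N$ with probability at most $(2\sqrt{\mathrm e}\,C_0\varepsilon)^N$. For small $\varepsilon$ the union bound tends to zero. Approximation by the net gives (22).

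Now let $J,U,x$ be as in the lemma. Let $c_\mu\ge0$ with $\sum_\mu c_\mu=1$, and put $q=\sum_\mu c_\mu x_\mu\xi^\mu$. Let $I=\{\mu:|U_\mu|<\gamma\}$ and $\beta=\sum_{\mu\notin I}c_\mu$.

Enlarge $I$ by the $\lfloor\eta N\rfloor$ other indices at which $c_\mu$ is largest. The part of $c$ outside the enlarged set has Euclidean norm at most $\beta/\sqrt{\lfloor\eta N\rfloor}$. Apply (22) to the part of $(c_\mu x_\mu)$ inside this set, and the bound on $\|\Xi\|$ to the rest. We obtain

$$\sqrt N\,|c|\le C_1(|q|+\beta),$$

where $C_1$ depends only on $\alpha$ and $\eta$. On the other hand,

$$\gamma\beta\le\sum_\mu c_\mu x_\mu U_\mu\le q\cdot J+\delta\sqrt N\,|c|\le|q|+\delta\sqrt N\,|c| .$$

With $\delta=\gamma/(2C_1)$, these two inequalities give $\sqrt N\,|c|\le2C_1(1+1/\gamma)\,|q|$. Since $|c|\ge p^{-1/2}$, we have $|q|\ge\kappa$ for a constant $\kappa>0$.

The convex hull of the vectors $x_\mu\xi^\mu$ is thus at distance at least $\kappa$ from the origin. The direction of its nearest point is the required $J^*$. ∎
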